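\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\title{Nonnegative Polynomial Sketches: A Short Proof via Positivity of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial attention runs in time linear in the context length once the kernel $\la x,y\ra^p$ is replaced by an inner product of short feature vectors. The main theorem of PolySketchFormer (Kacham, Mirrokni and Zhong) provides such features with nonnegative inner products and sketch size $r=\Theta(p\eps^{-2}\log 1/\delta)$. Its proof rests on the moment theory of recursive tensor sketches. We give a short direct proof whose only non-elementary input is Isserlis' formula. First, each moment of the error is a polynomial in $\la x,y\ra$ with nonnegative coefficients, so $x=y$ is the worst case. Next, for $x=y$ the estimate is a product of independent scalars, which we bound by comparing coefficients.

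This proves the theorem as stated for every even $p$ and all $\delta\ge e^{-p/\eps}$. For smaller $\delta$ we obtain the same sketch size by adding one linear-time truncation step to the listed operations. Some such change is unavoidable: if the list is read literally, the original statement is false for $p=4$ as $\delta\to0$.
\end{abstract}

\section{Introduction}
An attention layer compares each of $n$ queries with each of $n$ keys, which is expensive for long contexts. The cost becomes linear in $n$ when the similarity function is an inner product of low-dimensional features. \citet{kacham} use the similarity $\la q,k\ra^p$ for even $p$. Its exact feature mapping on $\R^h$ has dimension $h^p$, so they approximate it, and they require the approximate similarities to be nonnegative so that they can serve as attention weights. This paper is about the proof of their guarantee. We first review what the existing proof needs.

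\textbf{Recursive sketches and JL moments.}
\citet{ahle} sketch $x^{\otimes p}$ by combining degree-two sketches along a tree. They view the result as a linear map on $\R^{h^p}$, factor it into independent matrices, and establish a Johnson--Lindenstrauss (JL) moment property for the product. The factors are handled with a higher-order Khintchine inequality, and a decoupling argument keeps the sketch size linear in $p$.

\textbf{Nonnegativity by self-tensoring.}
\citet{kacham} take a sketch $z$ of degree $p/2$ and output $z(x)\otimes z(x)$. Their Theorem~2.4 shows that this is accurate if $z$ has JL moment properties of orders $t$ and $2t$, and they take those properties from Section~4 of \citet{ahle}. A complete proof along this route thus consists of both analyses. We know of no other proof of their theorem.

\textbf{Gaussian tensor networks.}
Sketches that absorb one tensor factor at a time appear in the work of \citet{rakhshan} and \citet{ma}. \citet{cazeaux} stack independent tensor train sketches and prove their embedding theorem through JL moments as well. The closest argument to ours is that of \citet{bujanovic}, who show that rank-one inputs maximize the uncentered moments of a Gaussian tensor train measurement. Tensor trains use dense three-way cores, so they do not meet the operation count below. Moreover, we need moments of the \emph{error} in an inner product.

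The theorem concerns only pairs of vectors in $\R^h$, which suggests a question: \emph{Can it be proved without analyzing a linear map on the whole tensor space?}

\subsection{Our Contributions}
\paragraph{A direct proof of the approximation guarantee.}
We answer this question with a self-contained proof of the following.

\begin{theorem}\label{thm:main}
Let $p\ge2$ be even, $\eps\in(0,1/2)$, $\delta\in(0,1/2)$ and $h\ge1$. For some $r=\Theta(p\eps^{-2}\log1/\delta)$ there is a random mapping $\phi':\R^h\to\R^{r^2}$ such that, for any $q_1,\dots,q_n,k_1,\dots,k_n\in\R^h$:
\begin{enumerate}
\item $\la\phi'(q_i),\phi'(k_j)\ra\ge0$ for all $i,j$.
\item With probability at least $1-\delta$,
\[
\sum_{i,j}\big|\la\phi'(q_i),\phi'(k_j)\ra-\la q_i,k_j\ra^p\big|^2\le\eps^2\sum_{i,j}\|q_i\|^{2p}\|k_j\|^{2p}.
\]
\item Evaluating $\phi'(x)$ takes $p/2$ matrix-vector products of size $h\times r$, $\max(p/2-2,0)$ of size $r\times r$, $p/2-1$ Hadamard products in $\R^r$, and one self-Kronecker product of a vector in $\R^r$. If $\delta<e^{-p/\eps}$, it also takes a truncation step of $O(h+r)$ scalar operations.
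\end{enumerate}
For every $\delta$, the three properties also hold with no truncation step and $r=\Theta(p\eps^{-2}\log1/\delta+\eps^{-1}\log^21/\delta)$.
\end{theorem}

Apart from the truncation step and the last sentence, this is Theorem~1.1 of \citet{kacham}. Our mapping uses their self-tensoring and the recursion of \citet{ahle}. We run the recursion along a path, so $p$ need not be a power of two.

The simplification is in the analysis (Section~\ref{sec:sketch}). One positivity lemma reduces the error of the final, self-tensored features to a product of independent scalars, and the same lemma lets us bound that product. We need no JL moment property, decoupling, Khintchine inequality or separate theorem on self-tensoring. In exchange, the argument is specific to Gaussian matrices and to the kernel. It does not recover the results of \citet{ahle} for arbitrary tensors.

\paragraph{Very small failure probabilities.}
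Section~\ref{sec:small} analyzes the truncation step using only a variance bound. The step costs less than a single matrix-vector product, and the statement cannot hold for all $\delta$ with the listed operations alone. Indeed, for $p=4$ the only mappings of the correct degree that they produce are those in the next theorem.

\begin{theorem}\label{thm:lower}
Let $p=4$, $\eps\in(0,1/2)$, and let $h$ be sufficiently large in terms of $r$. Let $\phi'(x)=((Ax)*(Bx))^{\otimes2}$, where $A,B\in\R^{r\times h}$ have any joint distribution. If Property~2 holds for all inputs with $n=1$, then $\delta\ge\frac17\exp(-680\sqrt{\eps r})$.
\end{theorem}

So for small $\delta$ these mappings need $r=\Omega(\eps^{-1}\log^21/\delta)$, which matches the extra term in Theorem~\ref{thm:main}. \citet[Appendix~A.1]{ahle} proved such a bound for matrices of independent signs. Theorem~\ref{thm:lower} is not used in the proof of Theorem~\ref{thm:main}, and we prove it in Appendix~\ref{app:lower}.

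\subsection{Other Notation}
We write $[n]=\{1,\dots,n\}$ and $m=p/2$. Norms are Euclidean and logarithms are natural. The Hadamard (entrywise) product is $u*v$, and $u^{\otimes2}=u\otimes u$ is the self-Kronecker product, so that $\la u^{\otimes2},v^{\otimes2}\ra=\la u,v\ra^2$. A polynomial is \emph{positive} if all its coefficients are nonnegative. For positive polynomials, $P\preceq Q$ means that $Q-P$ is positive. This order is preserved by products. For unit vectors $x,y$ we denote the error by
\[
\Delta(x,y)=\la\phi'(x),\phi'(y)\ra-\la x,y\ra^p .
\]

\section{Polynomial Sketches and Their Error}\label{sec:sketch}
In Section~\ref{sec:construction} we define the mapping, state a moment bound and derive the guarantee from it. Sections~\ref{sec:diag} and~\ref{sec:product} prove the moment bound. Truncation plays no role until Section~\ref{sec:small}.

\subsection{A Random Sketch with a Moment Guarantee}\label{sec:construction}
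\begin{algorithm}[ht]
\caption{Polynomial Sketch Along a Path}\label{alg}
\begin{algorithmic}
\STATE Sample once $G_1,\dots,G_m\in\R^{r\times h}$ and $H_2,\dots,H_m\in\R^{r\times r}$ with independent $N(0,1)$ entries.
\STATE $z_1(x)=r^{-1/2}\,G_1x$
\STATE $z_\ell(x)=r^{-1/2}\,(H_\ell z_{\ell-1}(x))*(G_\ell x)$ for $\ell=2,\dots,m$
\STATE Return $\phi'(x)=z(x)^{\otimes2}$, where $z=z_m$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has Property~1 because $\la\phi'(x),\phi'(y)\ra=\la z(x),z(y)\ra^2$. It has exactly the operation count of Property~3 once we absorb the scalars into the matrices and, for $m\ge2$, store $H_2G_1$ as one matrix.

Property~2 reduces to a single pair of unit vectors by the usual averaging argument. Since $\phi'(cx)=c^p\phi'(x)$, we may discard zero vectors, and Property~2 then asks that $\Err\le\eps$, where
\[
\Err^2=\sum_{i,j}w_{ij}\,\Delta\Big(\frac{q_i}{\|q_i\|},\frac{k_j}{\|k_j\|}\Big)^2
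\]
and the weights $w_{ij}$ are proportional to $\|q_i\|^{2p}\|k_j\|^{2p}$ and sum to $1$. By Jensen's inequality, for every convex $\Phi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:jensen}
\E\,\Phi(\Err^2)\le\sup_{\|x\|=\|y\|=1}\E\,\Phi(\Delta(x,y)^2).
\end{equation}

\begin{theorem}\label{thm:moment}
Let $t\ge2$ be even, $\eta\in(0,1]$ and $r\ge\max\{128pt/\eta^2,\ 32t^2/\eta\}$. Then Algorithm~\ref{alg} satisfies $\E\,\Delta(x,y)^t\le(e\eta)^t$ for all unit vectors $x,y$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:main} without truncation.}
Let $t$ be the least even integer with $t\ge\log1/\delta$, let $\eta=\eps/e^2$, and take the least $r$ allowed by Theorem~\ref{thm:moment}. Markov's inequality and \eqref{eq:jensen} with $\Phi(v)=v^{t/2}$ give
\[
\Pr[\Err>\eps]\le(e\eta/\eps)^t=e^{-t}\le\delta .
\]
This proves the last sentence of Theorem~\ref{thm:main}. If $\delta\ge e^{-p/\eps}$, then $t\le p/\eps+2\le4p/\eta$. The first term of the maximum is then the larger one, so $r=\Theta(p\eps^{-2}\log1/\delta)$. \qed

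\subsection{Equal Vectors Are the Worst Case}\label{sec:diag}
We use the formula of \citet{isserlis}: if $g_1,\dots,g_d$ are centered and jointly Gaussian, with repetitions allowed, then
\[
\E[g_1\cdots g_d]=\sum_\pi w(\pi),\qquad w(\pi)=\prod_{\{a,b\}\in\pi}\E[g_ag_b],
\]
where $\pi$ ranges over the perfect matchings of $[d]$. The next lemma says that centering only deletes terms from this sum. It is a variant of the classical diagram formula \citep[see][]{janson}.

\begin{lemma}\label{lem:positive}
Fix a positive polynomial $F$ and an integer $j\ge1$. For a centered Gaussian vector $g$, the moment $\E(F(g)-\E F(g))^j$ is a positive polynomial in the entries of the covariance matrix of $g$.
\end{lemma}
\begin{proof}
Expanding $F$, it suffices to consider $\E\prod_{a\in[j]}(M_a-\E M_a)$ for monomials $M_1,\dots,M_j$ in $g$. For a perfect matching $\pi$ of all the factors of $M_1\cdots M_j$, let $I(\pi)$ be the set of $a$ such that the factors of $M_a$ are matched among themselves. By Isserlis' formula,
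\[
\E\prod_{a\in[j]}(M_a-\E M_a)
=\sum_{S\subseteq[j]}(-1)^{|S|}\Big(\prod_{a\in S}\E M_a\Big)\,\E\prod_{a\notin S}M_a
=\sum_\pi w(\pi)\sum_{S\subseteq I(\pi)}(-1)^{|S|}.
\]
The inner sum is $1$ if $I(\pi)$ is empty and $0$ otherwise.
\end{proof}

For unit vectors $x,y$, let $Y(x,y)=\la z(x),z(y)\ra-\la x,y\ra^m$ be the error before self-tensoring.

\begin{lemma}\label{lem:diag}
For all unit vectors $x,y$ and integers $t\ge1$,
\[
\E\,Y(x,y)^t\le\E(\|z(x)\|^2-1)^t\qquad\text{and}\qquad\E\,\Delta(x,y)^t\le\E(\|z(x)\|^4-1)^t .
\]
\end{lemma}
\begin{proof}
Put $\rho=\la x,y\ra$. We have $\E\la z_1(x),z_1(y)\ra=\rho$, and the average of $\la z_\ell(x),z_\ell(y)\ra$ over $G_\ell,H_\ell$ is $\rho\,\la z_{\ell-1}(x),z_{\ell-1}(y)\ra$. Hence $\E\la z(x),z(y)\ra=\rho^m$.

Let $g$ list the entries of all the $G_\ell x$, $G_\ell y$ and $H_\ell$. These have variance $1$, the entries $(G_\ell x)_i$ and $(G_\ell y)_i$ have covariance $\rho$, and all other covariances vanish. Algorithm~\ref{alg} expresses $\la z(x),z(y)\ra$ as a positive polynomial in $g$ that does not depend on $x,y$. By Lemma~\ref{lem:positive}, each $\E\,Y^j$ is a fixed positive polynomial in $\rho$. Since $\Delta=Y^2+2\rho^mY$, the binomial theorem shows that $\E\,\Delta^t$ is one too. A positive polynomial attains its maximum over $[-1,1]$ at $\rho=1$, which is the case $y=x$.
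\end{proof}

\subsection{Bounding a Product of Independent Scalars}\label{sec:product}
It remains to treat $y=x$. We adapt a device of \citet{latala}, who controls the moments of a sum $\sum\xi_i$ through those of the product $\prod(1+s\xi_i)$. Coefficientwise comparison is also used for sums by \citet{bujanovic}. Here one comparison covers the coordinates, the levels of the recursion and the final squaring together.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Fix a unit vector $x$ and write $z_\ell=z_\ell(x)$, which is almost surely nonzero. Let $g_\ell=G_\ell x$. Let $\gamma_1$ be the all-ones vector and $\gamma_\ell=H_\ell z_{\ell-1}/\|z_{\ell-1}\|$ for $\ell\ge2$. Given the matrices of the earlier levels, $g_\ell$ and $\gamma_\ell$ ($\ell\ge2$) are independent standard Gaussian vectors. So the $mr$ variables $\xi_{\ell i}=\gamma_{\ell i}^2g_{\ell i}^2-1$ are independent with mean zero, and
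\begin{equation}\label{eq:product}
\|z(x)\|^4=P(\xi):=\prod_{\ell\in[m]}\Big(1+\frac1r\sum_{i\in[r]}\xi_{\ell i}\Big)^2 .
\end{equation}
All moments of $\xi_{\ell i}$ are nonnegative by Lemma~\ref{lem:positive}. Therefore expectation respects the order $\preceq$ on polynomials in $\xi$. In particular,
\begin{equation}\label{eq:xi}
\E\,\xi_{\ell i}^j\le\E(1+\xi_{\ell i})^j\le((2j-1)!!)^2\le4^j(j!)^2 .
\end{equation}
Put $s=1/(\eta r)$. Since $P$ is positive with constant term $1$, and $\eta\le1$,
\[
\frac{P(\xi)-1}{\eta}\ \preceq\ P(\xi/\eta)=\prod_\ell\Big(1+s\sum_i\xi_{\ell i}\Big)^2\ \preceq\ \prod_{\ell,i}(1+s\xi_{\ell i})^2 .
\]
Raise this to the power $t$ and take expectations. With Lemma~\ref{lem:diag} we get
\begin{equation}\label{eq:key}
\eta^{-t}\,\E\,\Delta(x,y)^t\le\prod_{\ell,i}\E(1+s\xi_{\ell i})^{2t}.
\end{equation}
Expand one factor. The linear term vanishes. For $2\le j\le2t$ we use \eqref{eq:xi}, $\binom{2t}{j}\le(2t)^j/j!$ and $j!\le2(2t)^{j-2}$. As $16st^2\le1/2$ by assumption,
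\[
\E(1+s\xi_{\ell i})^{2t}\le1+\sum_{j=2}^{2t}(8st)^j\,j!\le1+128s^2t^2\sum_{j\ge2}(16st^2)^{j-2}\le1+256s^2t^2 .
\]
The right side of \eqref{eq:key} is thus at most $\exp(256\,mr\,s^2t^2)=\exp\big(128pt^2/(\eta^2r)\big)\le e^t$.
\end{proof}

\section{Dealing with Very Small Failure Probabilities}\label{sec:small}
The term $\eps^{-1}\log^21/\delta$ comes from the heavy tail of $\gamma_{\ell i}^2g_{\ell i}^2$. To remove it, we stack short independent sketches and zero out those whose norm is too large. Stacking is used by \citet{cazeaux}, and truncating before averaging is standard in heavy-tailed mean estimation \citep[see, e.g.,][]{bubeck}. \citet{kacham} also bound the entries of their learned sketches, as a heuristic for stable training. The argument below works for every $\delta\in(0,1/2)$.

Let $b=\lceil288p/\eps\rceil$, $L=\lceil18\eps^{-1}\log(2/\delta)\rceil$ and $r=bL=\Theta(p\eps^{-2}\log1/\delta)$. Let $z$ be the sketch of Algorithm~\ref{alg} with size $b$ in place of $r$, and set
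\[
u(x)=\begin{cases}z(x)&\text{if }\|z(x)\|^2\le2\|x\|^p,\\0&\text{otherwise.}\end{cases}
\]
Take independent copies $u_1,\dots,u_L$ of $u$ and define
\[
\hat z(x)=L^{-1/2}(u_1(x),\dots,u_L(x))\in\R^r,\qquad\phi'(x)=\hat z(x)^{\otimes2}.
\]

\paragraph{Proof of Theorem~\ref{thm:main} with truncation.}
Property~1 holds as before. For Property~3, run the $L$ copies together: stack the matrices that act on $x$, and arrange the others block-diagonally. The only new work is to compute the threshold and the $L$ block norms and to zero out blocks, which takes $O(h+r)$ operations. We still have $\phi'(cx)=c^p\phi'(x)$, so \eqref{eq:jensen} applies.

Fix unit vectors $x,y$ and put $\mu=\la x,y\ra^m$ and $\sigma^2=\eps/36$. By Lemma~\ref{lem:diag}, \eqref{eq:product} and $\E\,\xi_{\ell i}^2\le8$,
\[
\E(\la z(x),z(y)\ra-\mu)^2\le\E(\|z(x)\|^2-1)^2\le(1+8/b)^m-1\le16m/b\le\sigma^2 .
\]
Let $U=\max(\|z(x)\|^2,\|z(y)\|^2)$, so that $|\la z(x),z(y)\ra|\le U$ and $\E(U-1)^2\le2\sigma^2$. Truncation replaces the inner product by $0$ when $U>2$ and leaves it unchanged otherwise. When $U>2$ we have $U\le2(U-1)^2$ and $1\le(U-1)^2$. Hence $D=\la u(x),u(y)\ra-\mu$ satisfies
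\[
|D|\le3,\qquad|\E D|\le\E[U\,\mathbf 1_{U>2}]\le4\sigma^2,\qquad\E D^2\le\sigma^2+\Pr[U>2]\le3\sigma^2 .
\]
Since $e^v\le1+v+v^2$ for $|v|\le1$, it follows that $\E\,e^{\pm D/3}\le1+\frac53\sigma^2\le e^{\eps/18}$.

Now $Z=\la\hat z(x),\hat z(y)\ra$ has $|Z|\le2$, and $L(Z-\mu)$ is a sum of $L$ independent copies of $D$. Thus $|\Delta(x,y)|=|Z^2-\mu^2|\le3|Z-\mu|$, and
\[
\E\cosh\big(L\Delta(x,y)/9\big)\le\E\cosh\big(L(Z-\mu)/3\big)\le e^{L\eps/18}.
\]
The function $\Phi(v)=\cosh(L\sqrt v/9)$ is convex on $[0,\infty)$, being a power series in $v$ with nonnegative coefficients. By \eqref{eq:jensen} and Markov's inequality,
\[
\Pr[\Err>\eps]\le\frac{e^{L\eps/18}}{\cosh(L\eps/9)}\le2e^{-L\eps/18}\le\delta .
\]
This gives Property~2 and completes the proof of Theorem~\ref{thm:main}. \qed

\appendix
\section{Conclusion and Future Work}
The guarantee for nonnegative polynomial sketches follows from the positivity of centered Gaussian moments, with a truncation step when $\delta$ is very small. Two questions remain open here. (1) Is there a substitute for Lemma~\ref{lem:diag} for sparse or Hadamard-based matrices? (2) For $p>4$, what is the smallest $\delta$ for which the listed operations alone achieve $r=O(p\eps^{-2}\log1/\delta)$?

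\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first explain why the theorem covers the literal operation list. For $p=4$ the list allows two products with $h\times r$ matrices, one Hadamard product and one self-Kronecker product. For $h>r^2$, the vector that is self-tensored is therefore either linear in $x$ or of the form $(Ax)*(Bx)$, possibly with $A=B$. In the linear case, doubling $x$ multiplies $\|\phi'(x)\|^2$ by $16$ and its target $\|x\|^8$ by $256$. Property~2 with $\delta<1/2$ then cannot hold at both $x$ and $2x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\delta\le1/4$. Let $a_i,b_i$ be the rows of $A,B$, and let $f(x)=\sum_{i\in[r]}\la a_i,x\ra^2\la b_i,x\ra^2$. For $q_1=k_1=x$, the inequality in Property~2 reads $|f(x)^2-\|x\|^8|\le\eps\|x\|^8$, which implies
\begin{equation}\label{eq:good}
\big|f(x)-\|x\|^4\big|\le\eps\|x\|^4 .
\end{equation}
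Draw $x\sim N(0,I_h)$. By averaging, we can fix $A,B$ for which \eqref{eq:good} fails with probability at most $\delta$ over $x$.

We first find a direction in which $f$ is large. For $h\ge32$, Chebyshev's inequality gives $\Pr[\|x\|^2<h/2]\le1/4$. So $f(x)\ge h^2/8$ with probability at least $1/2$, and by Cauchy--Schwarz,
\[
h^2/16\le\E f(x)\le3\sum_i\|a_i\|^2\|b_i\|^2 .
\]
Choose $i$ with $\|a_i\|^2\|b_i\|^2\ge h^2/(48r)$. Changing the sign of $b_i$ does not change $f$, so assume $\la a_i,b_i\ra\ge0$. The unit vector $w$ that bisects the angle between $a_i$ and $b_i$ is within $\pi/4$ of both. Hence $f(w)\ge h^2/(192r)$, and $f(w)-1\ge h^2/(200r)$ for large $h$.

Write $x=y+sw$, where $y\perp w$ and $s\sim N(0,1)$ are independent. By Markov's inequality, $\|y\|^2\le2h$ with probability at least $1/2$. Fix such a $y$. Then $f(y+sw)-\|y+sw\|^4$ is a quartic in $s$ with leading coefficient $f(w)-1$. Let $s_1,\dots,s_4$ be its complex roots. Put $R=(1800\eps r)^{1/4}$ and $T=4R+1$, and assume $h\ge T^2$. For $|s|\le T$ we have $\|x\|^2\le3h$, so \eqref{eq:good} forces
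\[
\prod_{j=1}^4|s-s_j|\le\frac{9\eps h^2}{f(w)-1}\le R^4 .
\]
Such an $s$ lies within $R$ of a root, so these values of $s$ have total length at most $8R$. Thus \eqref{eq:good} fails on a subset of $[-T,T]$ of length at least $2$. Since $T^2/2\le16R^2+1$,
\[
\delta\ge\frac12\cdot2\cdot\frac{e^{-T^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-16R^2}}{e\sqrt{2\pi}}\ge\frac17\,e^{-680\sqrt{\eps r}}.\qedhere
\]
\end{proof}

\end{document}
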